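# A Doubling Law for Adaptive Stepsizes with Averaged Lipschitz Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Han and Guo compute the stepsize of SVRG and SARAH from a moving average of local estimates of the Lipschitz constant, in order to make it more robust. We ask how much robustness such an average can provide. For the underlying gradient iteration, an exponential average with weight $\rho$ on the newest estimate can be damped so as to converge on every smooth convex problem if and only if $\rho<1/2$. We determine the damping required up to a factor of 5. For a weighted average of the last $c$ estimates, and under a mild condition on the newest weight, the best attainable range of condition numbers is $\max\{\theta,2^c\}$ up to a polynomial in $c$, where $\theta\ge4c^2$ is the damping. A truncated exponential average attains this range, while the simple moving average gains at most a constant factor. When the estimate is taken once per epoch, as in SVRG-AS and SARAH-AS, no average extends the range beyond the order of the damping.

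**Keywords** adaptive stepsize · Lipschitz constant · moving average · stochastic variance reduced methods

## 1 Introduction

Many learning tasks take the form

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1.1}$$

with smooth convex $f_i$. Gradient descent and its variance reduced versions, such as SVRG [2] and SARAH [3], need a stepsize matched to the Lipschitz constant of the gradient. This constant is seldom known, so it is often estimated from gradient differences, as in the method of Vrahatis et al. [4] and the Barzilai–Borwein (BB) method [5]. BB stepsizes were brought to variance reduced methods in [6, 7].

Liu, Han and Guo [1] use a *moving average* of the local estimates, and a related smoothing appears in AI-SARAH [8]. The average is meant to improve robustness. However, the proofs in [1] use only that it lies between the strong convexity and Lipschitz constants, which is also true of a single estimate. The choice of average is left open there. This suggests our question: *how ill-conditioned a problem can a given moving average be guaranteed to solve?*

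The closest earlier work concerns stepsizes without averaging. The BB method can cycle on a strongly convex function [9]. Malitsky and Mishchenko showed that no constant damping repairs a single Lipschitz estimate [11], whereas a bound on the growth of the stepsize does [10]. The admissible stepsizes were enlarged in [11–13]. These results give sufficient conditions. To our knowledge, they have no matching limit on the growth rate, and finite windows have not been analysed.

Our contributions are as follows.

1) For the gradient iteration with an exponential average, some damping gives convergence at every condition number exactly when $\rho<1/2$. The damping required is of order $1/(\rho(1-2\rho))$. The proof also shows that 2 is the sharp limit for a fixed cap on the growth of the stepsize.
2) For a window of $c$ estimates, we prove upper and lower bounds on the range of condition numbers that match up to a polynomial in $c$. A further upper bound covers nonlinear means.
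3) For SVRG-AS and SARAH-AS, whose damping is $m^h$, every average allows mean-square divergence at a condition number of order $m^h$.

Section 2 recalls the methods. Section 3 states and proves the results, Section 4 evaluates them on examples, and Section 5 concludes.

## 2 Background

### 2.1 Local Estimates and Their Averages

Write $g_k=\nabla F(w_k)$. The local estimate of the Lipschitz constant is

$$\Lambda_k=\frac{\|g_k-g_{k-1}\|}{\|w_k-w_{k-1}\|},\tag{2.1}$$

and [4] uses the stepsize $1/(2\Lambda_k)$. In [1], $\Lambda_k$ is replaced by

$$L_k=\sum_{j=0}^{c-1}\beta_j\Lambda_{k-j},\qquad\beta_j\ge0,\quad\sum_j\beta_j=1.\tag{2.2}$$

Two choices are tested there. The simple moving average (SMA) has $\beta_j=1/c$. The truncated exponential moving average is

$$L_k=\rho\sum_{j=0}^{c-1}(1-\rho)^j\Lambda_{k-j}+(1-\rho)^c\Lambda_k,\qquad0<\rho<1.\tag{2.3}$$

Its untruncated form, which [1] uses until the window is full, will be called the EMA:

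$$L_k=\rho\Lambda_k+(1-\rho)L_{k-1}.\tag{2.4}$$

### 2.2 The SVRG-AS and SARAH-AS Methods

An epoch starts at a snapshot $w_0=\tilde w_k$, makes $m$ updates $w_{t+1}=w_t-\eta_tv_t$, and returns $\tilde w_{k+1}=w_m$. With independent uniform indices $i_t$, the directions are

$$\text{SVRG:}\quad v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+\nabla F(w_0),$$

$$\text{SARAH:}\quad v_0=\nabla F(w_0),\qquad v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})+v_{t-1}.$$

The adaptive stepsize of [1] is $\eta_t=1/(m^hL_k)$. Here (2.1) is evaluated at consecutive snapshots, and $h\in[1/2,1)$ is a prescribed function of $k$ and $t$.

### 2.3 Adaptive Gradient Descent

The rules in [10], [11, eq. (14)] and [12, Theorem 1.1] combine a curvature bound with a growth bound

$$\eta_{k+1}/\eta_k\le\sqrt{\alpha+\eta_k/\eta_{k-1}},\qquad\alpha<2.\tag{2.5}$$

For suitable $\alpha$, this permits sustained growth by any factor below 2. Directly after a sharp decrease, it permits only about $\sqrt2$. The EMA can therefore violate (2.5) when $\rho>1-1/\sqrt2$, and a finite window can violate it by an arbitrary factor. Our proofs do not rely on these results.

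## 3 The Averaged Stepsize

**Assumption 1** *The function $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz. We write $\kappa=L/\mu$.*

To isolate the effect of the average, we first study it in the gradient iteration of [4]. The damping $\theta$ takes the place of the constant 2 in [4] and of $m^h$ in [1].

**Algorithm 3.1** Gradient Descent with an Averaged Stepsize

> **Parameters:** an average, damping $\theta>0$, initial point $w_0$, initial guess $\Lambda_0>0$.
> Set $L_0=\Lambda_0$, and $\Lambda_j=\Lambda_0$ for $j<0$.
> **for** $k=0,1,2,\dots$, while $g_k\neq0$, **do**
> &emsp; $\eta_k=1/(\theta L_k)$
> &emsp; $w_{k+1}=w_k-\eta_kg_k$
> &emsp; compute $\Lambda_{k+1}$ by (2.1), and then the average $L_{k+1}$
> **end for**

The *stability range* $\kappa^*$ is the infimum of $\kappa$ over all functions satisfying Assumption 1 on which some run fails to converge to the minimizer. The algorithm is *safe* if $\kappa^*=\infty$.

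Since $\mu\le\Lambda_k\le L$ for $k\ge1$, the condition $\kappa<2\theta$ eventually confines the stepsizes to a compact subset of $(0,2/L)$. There the gradient step is a uniform contraction. Hence, with or without averaging,

$$\kappa^*\ge2\theta.\tag{3.1}$$

We will use the notation $\Delta_k=F(w_k)-F(w_*)$, where $w_*$ is a minimizer, and

$$r_k=\eta_k\Lambda_{k+1}=\|g_{k+1}-g_k\|/\|g_k\|.$$

### 3.1 The Exponential Moving Average

#### 3.1.1 Convergence Analysis of the EMA

Our potential combines distance, function value and gradient norm. Potentials with these three terms have been used for fixed stepsizes [14] and for other adaptive ones [15].

**Lemma 1** *Let $F$ be differentiable and $\mu$-strongly convex with $\mu\ge0$, and let it have a minimizer $w_*$. Let $0<q<1$ and $a>0$ satisfy $\omega:=\frac12(\frac1q+\frac1a)<1$. Define*

$$\lambda=\frac{2aq}{a-q},\qquad V_k=\|w_k-w_*\|^2+2\lambda\eta_k\Delta_k+\lambda^2\eta_k^2\|g_k\|^2.$$

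*If*

$$1/\eta_{k+1}\ge q/\eta_k+a\Lambda_{k+1},\tag{3.2}$$

*then*

$$V_{k+1}\le(1-\mu\eta_k)\|w_k-w_*\|^2+2\omega\lambda\eta_k\Delta_k+\omega^2\lambda^2\eta_k^2\|g_k\|^2.$$

*Proof* Strong convexity and convexity give

$$\|w_{k+1}-w_*\|^2\le(1-\mu\eta_k)\|w_k-w_*\|^2-2\eta_k\Delta_k+\eta_k^2\|g_k\|^2,$$

$$\Delta_{k+1}\le\Delta_k-\eta_kg_{k+1}^Tg_k.$$

Put $u=\lambda\eta_{k+1}/\eta_k$. Inserting both bounds into $V_{k+1}$ and completing the square,

$$V_{k+1}\le(1-\mu\eta_k)\|w_k-w_*\|^2+2(u-1)\eta_k\Delta_k+\eta_k^2\|ug_{k+1}-g_k\|^2.$$

Since $\|ug_{k+1}-g_k\|\le(|u-1|+ur_k)\|g_k\|$, it suffices to show that $|u-1|+ur_k\le\omega\lambda$.

By (3.2), $u\le\lambda/(q+ar_k)$. Also $a>1>q$, because $\omega<1$. Thus $u(1+r_k)\le\lambda/q$ and $ur_k\le\lambda/a$, so

$$|u-1|+ur_k\le\max\Big\{\frac\lambda q-1,\ 1+\frac\lambda a\Big\}=\frac{a+q}{a-q}=\omega\lambda.\qquad\square$$

For the rest of Section 3.1, let $q=1-\rho$ and $a=\theta\rho$. The EMA then satisfies (3.2) with equality. The condition $\omega<1$ is equivalent to

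$$\rho<\frac12,\qquad\theta>\bar\theta(\rho):=\frac{1-\rho}{\rho(1-2\rho)}.\tag{3.3}$$

**Theorem 1** *Run Algorithm 3.1 with the EMA under (3.3). If $F$ is convex, has a minimizer and has a locally Lipschitz gradient, then $w_k$ converges to a minimizer, and*

$$\min_{k<N}\Delta_k\le\frac{\theta V_0}{2(1-\omega)\lambda N^2}\Big(\frac{\Lambda_0}\rho+\sum_{k=1}^{N-1}\Lambda_k\Big).$$

*Under Assumption 1,*

$$\|w_k-w_*\|^2\le V_0\max\Big\{\omega,\ 1-\frac\mu{\theta\max\{L,\Lambda_0\}}\Big\}^k.$$

*Proof* By Lemma 1, $V_k$ is nonincreasing, $2(1-\omega)\lambda\sum_k\eta_k\Delta_k\le V_0$, and $\sum_k\eta_k^2\|g_k\|^2<\infty$. The Cauchy–Schwarz inequality and (2.4) give

$$\sum_{k<N}\eta_k\ge\frac{N^2}{\theta\sum_{k<N}L_k},\qquad\sum_{k<N}L_k\le\frac{\Lambda_0}\rho+\sum_{k=1}^{N-1}\Lambda_k.$$

This proves the first bound.

The iterates are bounded, so the $\Lambda_k$ are bounded and $\inf_k\eta_k>0$. Hence $\Delta_k\to0$, and every cluster point is a minimizer. Take one as $w_*$. Then the monotone sequence $V_k$ tends to zero along a subsequence, so $w_k\to w_*$.

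The second bound follows from Lemma 1 and $L_k\le\max\{L,\Lambda_0\}$. $\square$

#### 3.1.2 Cycles of the EMA

Put $R=1/q$ and $\phi(r)=1/(q+ar)$. The algorithm can be written as

$$w_{k+1}=w_k-\eta_kg_k,\qquad\eta_{k+1}=\eta_k\phi(r_k).\tag{3.4}$$

Call a finite family of pairs $(w_k,g_k)$ *ordered* if, in each coordinate, $w_j-w_k$ and $g_j-g_k$ have the same sign for all $j,k$, where zero counts as a sign of its own. By Lemma 3 in the Appendix, an ordered family is interpolated by a function satisfying Assumption 1.

To disprove safety, it is therefore enough to find a periodic, ordered solution of (3.4) with nonzero gradients, and to start from $\Lambda_0=1/(\theta\eta_0)$. Counterexamples to other first-order methods have been obtained by interpolating cycles in [16].

**Theorem 2** *Algorithm 3.1 with the EMA has a cycle on some function in dimension at most two that satisfies Assumption 1, in each of the following cases:*

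*(a) $\rho\ge1/2$ and $\theta\ge1$;*

*(b) $\theta\rho<1$;*

*(c) $\rho<1/2$, for a set of values of $\theta$ whose supremum is at least $(\bar\theta(\rho)-1/\rho)/4$.*

*Proof of (a).* Here $R\ge2$. In a flat region, one step can then be longer than all the preceding ones together, and can carry the iterate to its mirror image. A second coordinate is used to close the cycle exactly.

Let $\bar r=1/\theta\le1$, so that $\phi(\bar r)=1$ and $\phi(2)<1$. Choose $J\ge1$ with

$$R^{J-1}\phi(2)\le1<R^J\phi(2).$$

For $0\le\delta\le r\le\bar r$ with $\delta<1$, set $p_j=(1-\delta)^j$ and

$$\eta_0=1,\qquad\eta_j=\phi(r)\phi(\delta)^{j-1}\quad(1\le j\le J),$$

$$Z=\sum_{j=1}^J\eta_jp_j,\qquad t=\sqrt{\frac{r^2-\delta^2}{(p_1+Z)^2-r^2Z^2}}.$$

Start at $w_0=((1+Z)/2,\,0)$ and prescribe

$$g_0=(1,-tZ),\qquad g_j=p_j(1,t)\quad(1\le j\le J),\qquad g_{J+1}=(-1,-tZ).$$

The choice of $t$ gives $r_0=r$, and $r_j=\delta$ for $1\le j<J$. Thus $\eta_1,\dots,\eta_J$ obey (3.4). Moreover, $w_{J+1}=(-(1+Z)/2,\,0)$, so $(w_{J+1},g_{J+1})$ is $(w_0,g_0)$ with the first coordinates negated. The sequence continues periodically by reflection provided that

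$$\Psi(r,\delta):=\eta_J\phi(r_J)=1.$$

At $\delta=0$ we have

$$r_J^2=\frac{4+t^2(1+Z)^2}{1+t^2}.$$

Hence $\Psi(0,0)=R^J\phi(2)>1$. At $r=\bar r$ we have $\eta_1=1$, $Z\ge1$ and $r_J\ge2$, so

$$\Psi(\bar r,0)\le R^{J-1}\phi(2)\le1.$$

The first inequality is strict if $J\ge2$, and the second is strict if $J=1$. We can therefore choose $0<r_-<r_+<\bar r$ with $\Psi(r_-,0)>1>\Psi(r_+,0)$.

Write $w_j=(x_j,y_j)$. Then

$$2x_J=\eta_Jp_J-\sum_{j=0}^{J-1}\eta_jp_j.\tag{3.5}$$

For $\delta=0$ and $r\in[r_-,r_+]$, the inequality $R\ge2$ gives $2x_J\ge\eta_1-1\ge\phi(r_+)-1>0$. By uniform continuity, these strict inequalities persist for some $\delta\in(0,r_-)$. The intermediate value theorem then gives an $r$ with $\Psi(r,\delta)=1$, $x_J>0$ and $t>0$.

In the first coordinate, the positions $x_0>\dots>x_J>0$ carry the gradients $p_0>\dots>p_J>0$, and the reflected half has their negatives. In the second coordinate, the positions $y_1>\dots>y_J>y_0$ carry the gradients $tp_1>\dots>tp_J>-tZ$ in both halves. The cycle is therefore ordered.

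*Proof of (b).* Here $a<1$, and an oscillation can grow faster than the stepsize shrinks. Fix $a'\in(a,1)$ and $\gamma\in(1,1/a)$. Choose $K_0\ge2$ such that, for all $K\ge K_0$,

$$K\phi(K+1)\ge\gamma,\qquad\phi(K/2)\le\tfrac12\min\{1,\ q(\gamma-1)\}.\tag{3.6}$$

For an integer $P\ge1$, an even integer $N\ge2$, and small $\delta\ge0$, prescribe

$$g_k=(1-\delta k,\ \delta k)\quad(-P\le k<0),\qquad g_k=(1-\delta k,\ (-K)^k)\quad(0\le k<N).$$

With $\eta_0=1$ and $w_0=0$, the relations (3.4) determine $\eta_{-P},\dots,\eta_{N-1}$ and $w_k=(x_k,y_k)$ for $-P\le k\le N$.

First let $\delta=0$. Then $\eta_{-j}=(q+a)q^{j-1}$ for $j\ge1$, and $K/2\le r_k\le K+1$ for $0\le k\le N-2$. For these $k$, (3.6) gives $\eta_{k+1}\le\eta_k/2$ and $s_{k+1}\ge\gamma s_k$, where $s_k=\eta_kK^k$. Since $y_{k+1}=y_k-(-1)^ks_k$ for $k\ge0$,

$$y_{N-1}<\dots<y_3<y_1<0<y_2<\dots<y_N<s_{N-1}.$$

Put $D=w_N-w_{-P}$ and $U=\eta_{N-1}g_{N-1}$. We have $\|U\|\ge s_{N-1}\ge\gamma^{N-1}$ and

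$$\|D\|\le y_N+\sum_{k=-P}^{N-1}\eta_k\le s_{N-1}+2+2/\rho.$$

Fix $N$ so large that $a\|D\|\le a'\|U\|$ for all $P$ and all $K\ge K_0$. The right side of

$$\xi=q+a\|\xi D-U\|/\|U\|$$

is then a contraction in $\xi$. Its unique fixed point lies in $[q,\,2/(1-a')]$. Define

$$\eta_N=\eta_{N-1}/\xi,\qquad g_N=D/\eta_N,\qquad g_{N+1}=g_{-P}.$$

These choices give $\eta_N=\eta_{N-1}\phi(r_{N-1})$ and $w_{N+1}=w_{-P}$. The first coordinate of $g_N$ is negative. By (3.6), $\eta_N\le\eta_{N-1}/q\le(\gamma-1)\eta_{N-2}/2$, so its second coordinate satisfies

$$\frac{y_N}{\eta_N}\ge\frac{s_{N-1}-s_{N-2}}{\eta_N}\ge2K^{N-2}.$$

In particular, $r_N\le2$.

The only remaining condition for periodicity is $\eta_N\phi(r_N)=\eta_{-P}$. At $K=K_0$, its left side has a positive lower bound independent of $P$, and its right side tends to zero as $P\to\infty$. Fix $P$ so that the left side is larger. As $K\to\infty$, the left side is at most $\phi(K/2)/q^2\to0$, so it is smaller at some $K_1$.

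The whole construction, including the fixed point $\xi$, is continuous for $K\in[K_0,K_1]$ and small $\delta\ge0$. For small $\delta>0$, the condition therefore holds at some $K\in[K_0,K_1]$. The first coordinates of $w_k$ and $g_k$ then decrease strictly for $-P\le k\le N$. The second coordinates of both increase strictly along the list of indices

$$N-1,\dots,3,1,\quad-P,\dots,-1,\quad0,2,\dots,N.$$

So the cycle is ordered.

*Proof of (c).* Now $1<R<2$. Put $a^*=\rho\bar\theta(\rho)=1/(2-R)$, and let $J$ be the largest integer with $R^J<a^*$. Since $R(2-R)<1$, we have $J\ge1$.

Use the construction in (a) with this $J$, with $r=\delta$ and $t=0$, and discard the second coordinate. At $\delta=0$, (3.5) gives

$$2x_J=\frac{1-R^J(2-R)}{R-1}>0.$$

Also $\Psi=R^J/(q+2a)$ decreases strictly through 1 at

$$a_J=\frac{R^J-q}2\ge\frac{q(a^*-1)}2\ge\frac{a^*-1}4.$$

For sufficiently small $\delta>0$, the intermediate value theorem gives an ordered cycle with $a$ as close to $a_J$ as we wish. $\square$

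**Corollary 1** *If $\rho\ge1/2$, the EMA is not safe for any $\theta>0$. If $\rho<1/2$, the supremum $\theta^*(\rho)$ of the unsafe dampings satisfies*

$$\max\{1/\rho,\ \bar\theta(\rho)/5\}\le\theta^*(\rho)\le\bar\theta(\rho).$$

*In particular, $\rho\,\theta^*(\rho)\to1$ as $\rho\to0$, and no EMA is safe with $\theta\le2$.*

*Proof* When $\rho\ge1/2$, cases (a) and (b) cover all $\theta$. When $\rho<1/2$, combine Theorem 1 with cases (b) and (c), and note that $\max\{x,(\bar\theta-x)/4\}\ge\bar\theta/5$ for every $x$. $\square$

**Remark 1** The same threshold holds for the capped rule $\eta_{k+1}=\min\{R\eta_k,\,1/(\theta\Lambda_{k+1})\}$. For $R\ge2$ and $\theta\ge1$, the proof of (a) applies unchanged with $\phi(r)=\min\{R,1/(\theta r)\}$. For $1<R<2$, fix $s\in(R/2,1)$. Then (3.2) holds with $q=s/R$ and $a=(1-s)\theta$, and $\eta_k\ge\min\{\eta_0,1/(\theta L)\}$. By Lemma 1, the rule is safe for large $\theta$.

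### 3.2 Finite Windows

#### 3.2.1 Convergence Analysis of the Truncated Average

**Theorem 3** *Suppose that Assumption 1 holds and*

$$\frac1{1-\rho}+\frac2{\theta\rho}<2,\qquad\kappa\le\frac\rho2(1-\rho)^{-c}.$$

*Then Algorithm 3.1 with the average (2.3) converges linearly.*

*Proof* Let $q=1-\rho$ and $k\ge c$. Since $q^cL\le\rho\mu/2$,

$$\begin{aligned}L_{k+1}-qL_k&=(\rho+q^c)\Lambda_{k+1}-q^c(\rho\Lambda_{k+1-c}+q\Lambda_k)\\&\ge\rho\Lambda_{k+1}-q^cL\ \ge\ \tfrac\rho2\Lambda_{k+1}.\end{aligned}$$

Thus (3.2) holds with $a=\theta\rho/2$. Lemma 1 gives $V_{k+1}\le\max\{\omega,\,1-1/(\theta\kappa)\}V_k$. $\square$

#### 3.2.2 Cycles of Finite Windows

A *window mean* is a rule $L_k=M(\Lambda_k,\dots,\Lambda_{k-c+1})$, where $M$ is continuous and lies between the smallest and largest of its arguments. We assume that, for some $\beta_0>0$,

$$M(z_0,\dots,z_{c-1})\ge\beta_0z_0,\qquad b:=\frac1{\theta\beta_0}\le\frac12.\tag{3.7}$$

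For a weighted average (2.2), this says that the stepsize never exceeds the value $1/(2\Lambda_k)$ of [4]. Note that (3.7) implies $\theta\ge2$.

For $1\le k\le c$, put $A_k=\beta_0+\dots+\beta_{k-1}$ if $M$ is a weighted average, and $A_k=\beta_0$ otherwise. Then $M\ge A_k\ell$ whenever its $k$ newest arguments equal $\ell$. Define

$$S_0=\theta\Big[\prod_{k=1}^c\Big(1-\frac1{\theta A_k}\Big)^{-1}-1\Big].$$

From $\beta_0\le A_k\le1$ and $1-(1-b)^c\le cb$, we obtain

$$1<S_0\le\min\{\theta,\ c/\beta_0\}(1-b)^{-c}.\tag{3.8}$$

For $\ell>1$ and $0\le j\le c$, let $\tau_j$ be the stepsize when the $j$ newest estimates equal 1 and the others equal $\ell$. Put

$$T_j=\frac{S_0}{\theta\ell}+\sum_{i<j}\tau_i.$$

The next construction fills the window with the value $\ell$, and then lets it drain until one step is long enough to undo all the progress made.

**Lemma 2** *Assume (3.7) and let $0<\varepsilon\le1$. Suppose that $\ell>1$, $0\le J\le c$ and $T$ satisfy*

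$$T_J\le T\le\varepsilon/40,\qquad(1-b)\tau_J\ge(1+2\varepsilon/3)T.$$

*Then Algorithm 3.1 cycles on a function of one variable with $\kappa\le\max\{\ell,\,4/(\varepsilon T)\}$.*

*Proof* Let $P=c+J+1$. For $z>0$, consider the two-sided $P$-periodic sequence with

$$\Lambda_0=z,\qquad\Lambda_1=\dots=\Lambda_c=\ell,\qquad\Lambda_{c+1}=\dots=\Lambda_{c+J}=1.$$

The corresponding stepsizes are continuous in $z$ and satisfy

$$\eta_0\le\frac bz,\qquad\eta_k\ell\le\frac1{\theta A_k}\quad(1\le k<c),\qquad\eta_{c+j}=\tau_j\le\frac1\theta\quad(0\le j\le J).$$

Define

$$\Phi(z)=(\tau_Jz-1)\prod_{k=0}^{P-2}(1-\eta_k\Lambda_{k+1}).$$

The factors with $k\ge1$ lie in $[1/2,1)$. Hence $\Phi(z)\to\infty$ as $z\to\infty$, while $\Phi(1/\tau_J)=0$. Let $z$ be the largest solution of $\Phi(z)=1$. No factor vanishes on $[z,\infty)$, so all factors are positive at $z$.

Set

$$g_0=1,\quad g_{k+1}=(1-\eta_k\Lambda_{k+1})g_k,\quad s_k=\eta_kg_k,\quad x_0=\frac12\sum_{k=0}^{P-1}s_k,\quad x_{k+1}=x_k-s_k.$$

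Then $g_0>\dots>g_{P-1}>0$, $g_P=-g_0$ and $x_P=-x_0$.

We now show that $x_{P-1}>0$. Since $zs_{P-1}=g_{P-1}-g_P>1$, we have $s_0\le b/z\le bs_{P-1}$. Next,

$$\sum_{k=1}^{c-1}s_k=\frac{g_1-g_c}\ell\le\frac{S_0}{\theta\ell}\,g_c,\qquad\sum_{k=c}^{P-2}s_k=g_c-g_{P-1}\le g_c\sum_{j<J}\tau_j.$$

Thus $\sum_{k=1}^{P-2}s_k\le Tg_c$, and $g_c\le g_{P-1}/(1-T)\le(1+\varepsilon/6)g_{P-1}$. It follows that

$$2x_{P-1}=s_{P-1}-\sum_{k=0}^{P-2}s_k\ge(1-b)\tau_Jg_{P-1}-Tg_c\ge\frac{\varepsilon T}2\,g_{P-1}.$$

The pairs $\pm(x_k,g_k)$, $0\le k<P$, are therefore ordered. The slopes between neighbouring pairs equal 1 or $\ell$, except for the central slope $g_{P-1}/x_{P-1}$. The central slope is at most $4/(\varepsilon T)$ by the last display, and at least $2/\tau_J>1$ because $2x_{P-1}\le s_{P-1}$.

Lemma 3 supplies the function. Started at $x_c$ with initial guess $\ell$, the algorithm follows the constructed cycle. $\square$

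**Theorem 4** *Assume (3.7). Let $0<\varepsilon\le1$ and $Q=(2+\varepsilon)/(1-b)^2$.*

*(i) Every window mean has $\kappa^*\le80\,\theta\,Q^c/\varepsilon^2$. In particular, none is safe.*

*(ii) Every weighted average (2.2) has*

$$\kappa^*\le\max\Big\{\frac{80\,\theta}{\varepsilon^2},\ \frac{20\,c\,Q^c}{\varepsilon\beta_0}\Big\}.$$

*(iii) If $\theta\ge2cH_c$, where $H_c=\sum_{j=1}^c1/j$, then the SMA has $2\theta\le\kappa^*\le80\,\theta$.*

*Proof* Put $\nu=\varepsilon/20$ and $\sigma=(1+\varepsilon)/(1-b)$. Then $\sigma\le4$, $\nu/\theta\le\varepsilon/40$ and $(1+\sigma)/(1-b)\le Q$.

(i) Take $\ell=S_0(1+\sigma)^c/\nu$, so that $T_0=(1+\sigma)^{-c}\nu/\theta$. As long as $\tau_j<\sigma T_j$, we have $T_{j+1}\le(1+\sigma)T_j$. Since $\tau_c=1/\theta>\sigma\nu/\theta$, there is a first index $J\le c$ with $\tau_J\ge\sigma T_J$, and it satisfies $T_0\le T_J\le\nu/\theta$. Apply Lemma 2 with $T=T_J$. By (3.8), both $\ell$ and $4/(\varepsilon T_0)$ are at most $80\theta Q^c/\varepsilon^2$.

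(ii) Let $B_j=\beta_j+\dots+\beta_{c-1}$, with $B_c=0$. Then

$$\ell B_j\le\frac1{\theta\tau_j}\le1+\ell B_j.$$

Define $S_{j+1}=S_j+1/B_j$ until the first index $J\le c$ with $\sigma B_JS_J\le1$. Take $\ell=S_J/\nu$ and $T=\nu/\theta$. Then $T_J\le S_J/(\theta\ell)=T$. Since $\ell B_J\le1/(\sigma\nu)$,

$$(1-b)\tau_J\ge\frac{1+\varepsilon}{1+\sigma\nu}\,T\ge\frac{1+\varepsilon}{1+\varepsilon/5}\,T\ge\Big(1+\frac{2\varepsilon}3\Big)T.$$

Lemma 2 gives

$$\kappa^*\le\max\{80\,\theta/\varepsilon^2,\ 20\,S_J/\varepsilon\}.\tag{3.9}$$

By the choice of $J$ and (3.8), $S_J\le(1+\sigma)^cS_0\le cQ^c/\beta_0$.

(iii) For the SMA, $\sum_k1/(\theta A_k)=cH_c/\theta\le1/2$, which gives $S_0\le\theta$. Also $\sum_{j<c}1/B_j=cH_c\le\theta/2$, so $S_J\le3\theta/2$. Now use (3.1) and (3.9) with $\varepsilon=1$. $\square$

**Corollary 2** *Let $c\ge2$ and $\theta\ge4c^2$. Over all weighted averages of length $c$ with $\beta_0\ge1/c$,*

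$$\max\Big\{2\theta,\ \frac{2^c}{12}\Big\}\le\sup_\beta\kappa^*\le\max\{80\,c^2\theta,\ 66\,c^3\,2^c\}.$$

*The lower bound holds for the average (2.3) with $\rho=(c-1)/(2c-1)$.*

*Proof* For this $\rho$ we have $\rho\ge1/3$, $1/(1-\rho)=2-1/c$, $2/(\theta\rho)<1/c$ and $(1-\rho)^{-c}\ge2^{c-1}$. The weights are nonincreasing, so $\beta_0\ge1/c$. The lower bound follows from Theorem 3 and (3.1).

For the upper bound, take $\varepsilon=1/c$ in Theorem 4(ii). Since $b\le1/(4c)$, we have $Q^c\le2\sqrt e\,2^c<3.3\cdot2^c$. $\square$

**Remark 2** In the setting of Corollary 2, suppose that $\kappa>80c^2\theta$, so that damping alone is insufficient. Then a window of length $c\ge\log_2\kappa+4$ is enough, and $c+3\log_2c\ge\log_2\kappa-7$ is necessary. Each additional stored estimate roughly doubles the range. By Theorem 4(i), nonlinear means with $\beta_0\ge1/c$ cannot improve the base 2, since they have $\kappa^*\le264\,c^2\theta\,2^c$.

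### 3.3 The SVRG-AS and SARAH-AS Methods

The gains above arise because every step is followed by an estimate that records its effect. An estimate formed from full gradients at snapshots can miss the curvature of the sampled components. In this subsection, as in [1], $L$ is a common Lipschitz constant of the $\nabla f_i$.

**Theorem 5** *Let $m\ge16$, $\theta=m^{\sup h}$ and $n\ge61\theta$. There is a problem (1.1) with convex components, $d=1$, $w_*=0$ and $\kappa=n$ on which, for every choice of average, each adaptive epoch of SVRG-AS or SARAH-AS satisfies*

$$E[\tilde w_{k+1}^2\mid\tilde w_k]\ge2\tilde w_k^2.$$

*Proof* Take $f_1(w)=nw^2/2$ and $f_i=0$ for $i>1$. Then $F(w)=w^2/2$, so every estimate and every average equals 1. (If two snapshots coincide, we read (2.1) as 1.) The stepsizes are therefore deterministic, lie in $[1/\theta,1/4]$, and sum to at least 1 over an epoch. The sampled curvatures $\zeta_t=f_{i_t}''$ are independent, with mean 1 and variance $n-1\ge60\theta$.

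For SVRG, $w_t=(1-u_t)\tilde w_k$, where $u_0=0$ and $u_{t+1}=(1-\eta_t\zeta_t)u_t+\eta_t$. Hence

$$\begin{aligned}\operatorname{Var}u_{t+1}&=\big[(1-\eta_t)^2+(n-1)\eta_t^2\big]\operatorname{Var}u_t+(n-1)\eta_t^2(Eu_t)^2\\&\ge\operatorname{Var}u_t+60\,\eta_t(Eu_t)^2.\end{aligned}$$

Once $\sum_{s<t}\eta_s\ge1/2$, we have $Eu_t=1-\prod_{s<t}(1-\eta_s)\ge1-e^{-1/2}$. The stepsizes at these indices sum to at least $1/4$. Thus $\operatorname{Var}u_m\ge15(1-e^{-1/2})^2>2$.

For SARAH, $v_t=(1-\eta_{t-1}\zeta_t)v_{t-1}$, so $w_m=(1-u)\tilde w_k$ with

$$u=\eta_0+(1-\eta_0\zeta_1)\big(\eta_1+(1-\eta_1\zeta_2)(\cdots\eta_{m-1})\big).$$

This is the preceding recursion with the stepsizes in reverse order, and the same bound applies. $\square$

## 4 Examples

Table 1 evaluates the bounds for Algorithm 3.1 at $\theta=1000$. The entries are consequences of the theorems, not experimental measurements. The second row uses the averaging parameters tested in [1].

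**Table 1** Stability range for $\theta=1000$

| Average | Stability range $\kappa^*$ | Source |
|---|---|---|
| none | between $2\cdot10^3$ and $8\cdot10^4$ | Theorem 4(iii) |
| (2.3), $\rho=0.9$, $c=2$ | between $2\cdot10^3$ and $8\cdot10^4$ | (3.1), Theorem 4(ii) |
| (2.3), $\rho=0.9$, $c=50$ | between $2\cdot10^3$ and $8\cdot10^4$ | (3.1), (3.9) |
| SMA, $c=50$ | between $2\cdot10^3$ and $8\cdot10^4$ | Theorem 4(iii) |
| (2.3), $\rho=0.45$, $c=50$ | finite, at least $2\cdot10^{12}$ | Theorems 3 and 4 |
| EMA, $\rho=0.45$ | $\infty$ | Theorem 1 |

The upper bounds use $\varepsilon=1$. In the third row, $S_0<59$, $J\le3$ and $S_J<171$. Rows three to five store the same number of estimates, yet the choice of weights changes the range by more than seven orders of magnitude.

## 5 Conclusion

A moving average of local Lipschitz estimates can make gradient descent converge at every condition number. For the exponential average, this is possible exactly when the stepsize grows by a factor less than 2 per iteration. With a window of length $c$, the best range grows like $2^c$, and the truncated exponential average of [1] attains it when $\rho$ is slightly below $1/2$. These gains do not carry over to estimates taken only at the snapshots of SVRG or SARAH.

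Some gaps remain. The critical damping is determined up to a factor of 5, and the best finite range up to a polynomial in $c$. The upper bounds for finite windows assume (3.7). Our cycles establish worst-case failure, and we have not shown that they attract nearby orbits.

## A Appendix

**Lemma 3** *For every finite ordered family $(w_k,g_k)$ in $\mathbb R^d\times\mathbb R^d$, there is a function $F$ satisfying Assumption 1 with $\nabla F(w_k)=g_k$ for all $k$. If each coordinate takes at least two values, then $\mu$ and $L$ can be taken to be the smallest and largest coordinate slopes between neighbouring points.*

*Proof* In coordinate $i$, let $\psi_i$ be the piecewise linear interpolant of the pairs $(w_k^{(i)},g_k^{(i)})$, extended to $\mathbb R$ with its end slopes. If there is only one distinct pair, use slope 1. Since the family is ordered, $\psi_i$ is well defined and its finitely many slopes are positive. Then $F(w)=\sum_i\int_0^{w^{(i)}}\psi_i(s)\,ds$ has the required properties. $\square$
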